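# A Short Proof of Privacy for Nearest Neighbor Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaneck, Kim and Kumar gave a two-party algorithm that finds the $k$ nearest neighbors of a point in horizontally partitioned data. Their main theorem states that, given private distance and comparison protocols, it privately computes the Nearest Neighbor Set and the Extended Nearest Neighbor Set in the semi-honest model. We give a shorter proof, after correcting some slips in the pseudocode. Three equivalences show that every revealed bit can be read off the output, and they yield correctness and the simulation of both parties at once. The second party necessarily learns the algorithm's schedule of calls, which is a function of the extended set. The same proof shows that a padded version reveals nothing to that party.

## 1 Introduction

Organizations often hold records of the same kind that they are not allowed to pool. Many of the analyses they would like to run, including clustering, classification and outlier detection, begin by finding the records closest to a given one. Shaneck, Kim and Kumar [8] showed how two parties can do this with secure distance computations and secure comparisons. Their main result [8, Theorem 1] is that a semi-honest party learns nothing beyond the $k$ nearest neighbors and a certain superset of them.

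The proof in [8] has two layers. Five communication steps of the search are simulated one at a time. One of them is a subroutine, Find Furthest Points, which has its own theorem, its own simulation and its own appeal to composition. Both layers rely on the correctness of the algorithm, which is explained separately and informally.

This paper replaces that structure with one observation: each test made by the algorithm asks a question that the output answers. We verify this for the three kinds of test. The answers then assemble into the right output, and a party can reproduce its view by running its own program and looking the answers up. No theorem about the subroutine is needed, and composition is used once. The principle of simulating bits from the output is already in [8] and earlier work. The saving comes from making correctness and privacy the same short argument.

We also account for the view of the party that does not own the query point. The proof in [8] does not consider what this party learns from the control flow. If it is entitled to the extended set, the theorem holds for the algorithm of [8] (Theorem 1). If it is entitled to nothing, the theorem fails for that algorithm but holds after padding (Theorem 2).

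Section 2 fixes the model, and Section 3 contains the algorithm and the proofs. Section 4 counts the cost, Section 5 discusses related work, and Section 6 concludes.

## 2 Overview

### 2.1 Problem Description

Party $A$ holds a query point $x$ and a set $X$ of *local* points. Party $B$ holds a set $Y$ of *remote* points. As in [8], $|X|\ge k\ge 1$. The number $k$ and the identifiers of the remote points are public, and all outputs refer to points by identifier.

Write $d(p)$ for the distance from $x$ to $p$, a nonnegative integer with a public upper bound. Following [8], ties are broken by identifier. Concretely, if identifiers lie in $\{0,\dots,T-1\}$, replace $d(p)$ by $T\,d(p)+\mathrm{id}(p)$, which the parties can do locally on additive shares. We may therefore take all distances to be distinct. Shares are residues modulo a public integer $F$ that exceeds all these distances and $|Y|+k$.

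### 2.2 Definitions

Order $X\cup Y$ by increasing distance from $x$, and let $r(p)\in\{1,2,\dots\}$ be the rank of $p$. Let $n_1,\dots,n_k$ be the first $k$ local points. Let $I$ be the least index with $r(n_I)\ge k$, which exists because $r(n_k)\ge k$. The *Nearest Neighbor Set* and the *Extended Nearest Neighbor Set* are

$$N=\{p: r(p)\le k\},\qquad E=\{p: r(p)\le r(n_I)\}.$$

Thus $E$ is the shortest initial segment that has at least $k$ points and ends in a local point, and $I=|E\cap X|$.

Put $Z=E\cap Y$ if $|E|>k+1$, and $Z=\emptyset$ otherwise. We call $(I,Z)$ the *schedule*. It is determined by $E$.

### 2.3 Secure Multiparty Computation Primitives

A *sharing* of $v$ is a pair of residues with sum $v$, one held by each party. It is *fresh* if it has the form $(a,v-a)$, with $a$ uniform and independent of everything before it. Then each share, taken alone, is uniform and independent of the past. Sharings are added locally, and a value $v$ known to $A$ is entered as $(v,0)$.

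We assume private protocols for the three primitives on which the algorithm of [8] is built.

- **Distance** takes $x$ from $A$ and $y$ from $B$, and returns a fresh sharing of $d(y)$.
- **Compare** takes sharings of $u,v\in\{0,\dots,F-1\}$, and returns a fresh sharing of the bit $[u<v]$.
- **Test** takes the same inputs, and returns $[u<v]$ to $A$ and nothing to $B$. By negating the answer, $A$ can also test $u\ge v$.

### 2.4 Provable Security

We use the standard definition of private computation in the semi-honest model [5, Section 7.2]. For a deterministic function, it suffices that the protocol returns the correct outputs, and that each party's view can be simulated in polynomial time from its own input and output, up to computational indistinguishability. For randomized functionalities such as Distance and Compare, the indistinguishability must hold jointly with the outputs.

The only result we cite in the proofs is the following, which [8] also uses.

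**Composition theorem** [5, Theorem 7.3.3]. *Suppose that a protocol making sequential oracle calls to a functionality $f$ privately computes $g$, where a party's view includes the oracle answers it receives. If each call is replaced by a protocol that privately computes $f$, the resulting protocol privately computes $g$.*

We regard the three primitives as one functionality $f$ with a public selector.

## 3 Nearest Neighbor Algorithm

### 3.1 Nearest Neighbor Search

Below is the algorithm of [8], with Find Furthest Points written in place as step 5. Sums of bits are computed in shared form using Compare, and loops over sets run in order of identifier. Primes distinguish the algorithm's variables from the quantities of Section 2.2.

> **Algorithm 1: Nearest Neighbor Search**
>
> 1. $A$ finds $n_1,\dots,n_k$. The parties call Distance for each $y\in Y$.
> 2. For $i=1,\dots,k$, they share $c_i=\sum_{y\in Y}[d(y)<d(n_i)]$ and test whether $c_i+i\ge k$. At the first success, $A$ sets $I'=i$ and tells $B$ to leave the loop.
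> 3. For each $y\in Y$, they test whether $d(y)<d(n_{I'})$. $A$ lets $E'$ consist of $n_1,\dots,n_{I'}$ and the points that pass.
> 4. If $|E'|=k$, then $A$ sets $N'=E'$. If $|E'|=k+1$, then $A$ sets $N'=E'\setminus\{n_{I'}\}$. In both cases $Z'=\emptyset$ and step 5 is skipped. Otherwise $Z'=E'\cap Y$ and $\pi=|E'|-k-1$. $A$ tells $B$ the set $Z'$.
> 5. For each $z\in Z'$, they share $f_z=\sum_{w\in Z'\setminus\{z\}}[d(z)<d(w)]$ and test whether $f_z\ge\pi$. $A$ lets $N'$ consist of $n_1,\dots,n_{I'-1}$ and the points that pass.
> 6. $A$ outputs $(N',E')$, and $B$ outputs $(I',Z')$.

The two announcements to $B$ are implicit in [8], since $B$ takes part in every pass of the loop and must know which of its shares to use in step 5.

The printed listings in [8] do not always return $N$, so we have corrected them to match the procedure described in the accompanying text. In their Algorithm 1, local points must be filtered out before line 30, and line 31 must also delete $n_I$. In their Algorithm 2, line 4 must range over all $j\ne i$, line 5 must compare $d(z_i)$ with $d(z_j)$, and line 9 must use $\le$ in place of $<$.

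#### 3.1.1 Security Analysis

**Theorem 1.** *Given private protocols for the three primitives, Algorithm 1 privately computes $(N,E)$ for $A$ and the schedule $(I,Z)$ for $B$ in the semi-honest model. In particular, neither party learns more than follows from its own input and $(N,E)$.*

**Proof.** By the composition theorem we may treat the primitives as oracles. We claim that the tests in steps 2, 3 and 5 satisfy

$$
\begin{aligned}
c_i+i\ge k &\iff i\ge |E\cap X|, &&(1)\\
d(y)<d(n_{I'}) &\iff y\in E, &&(2)\\
f_z\ge\pi &\iff z\in N. &&(3)
\end{aligned}
$$

Equivalence (1) holds because $c_i+i=r(n_i)$, and it gives $I'=I$. Then (2) is the definition of $E$, so $E'=E$ and $Z'=Z$.

For (3), note that every local point before $n_I$ has rank below $k$. So when $|E|>k$, the set $E\setminus N$ consists of $n_I$ and the last $|E|-k-1$ remote points of $E$. The inequality $f_z\ge\pi$ says that $z$ is not one of these, which proves (3). The same description of $E\setminus N$ gives $N'=N$ when $|E|>k$, and $N=E$ otherwise. The outputs are therefore correct.

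To simulate either party, run its own program on its own input. Answer each call to Distance or Compare with a new uniform residue. For $A$, answer each test with the right side of (1)–(3). For $B$, read the announcements off $(I,Z)$. Conditioned on the view so far, each item supplied has exactly its real distribution: shares are fresh, and everything else is the true value. By induction, the simulated and real views are identically distributed. ∎

### 3.2 Hiding the Schedule

The schedule cannot be dropped from Theorem 1, and giving $B$ the set $N$ in its place is not enough. Take points on a line with $x=0$, $k=2$ and $Y=\{2\}$, and let $(n_1,n_2)$ be either $(3,4)$ or $(1,4)$. In both cases $B$ has the same input, and $N$ consists of the identifiers of $n_1$ and the remote point. Yet $B$ takes part in one pass of step 2 in the first case and two passes in the second.

The remedy is to fix the schedule in advance.

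> **Algorithm 2: Padded Search.** Run Algorithm 1 with these changes.
>
> - Step 2 makes all $k$ passes, and $I'$ is the first index that succeeds.
> - In place of step 4, $A$ sets $j=I'$ if $|E'|=k$, and $j=I'-1$ otherwise. It sets $\pi=|Y|-(k-j)$, which it enters into the tests as a private input.
> - Step 5 always runs, with $Z'=Y$. The set $N'$ consists of $n_1,\dots,n_j$ and the points that pass.
> - $A$ makes no announcements, and $B$ has no output.

#### 3.2.1 Security Analysis

**Theorem 2.** *Given private protocols for the three primitives, Algorithm 2 privately computes $(N,E)$ for $A$ and nothing for $B$ in the semi-honest model.*

**Proof.** Equivalences (1) and (2) hold as before, so $I'=I$ and $E'=E$. Since $n_I\in N$ exactly when $|E|=k$, we have $N\cap X=\{n_1,\dots,n_j\}$. Hence $N$ contains the first $k-j$ points of $Y$ and omits the last $\pi$. This proves (3) and gives $N'=N$. The simulator of Theorem 1 now applies, with no announcements to supply. ∎

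## 4 Complexity Analysis

Let $n=|Y|$. Both algorithms call Distance $n$ times. Algorithm 1 makes $In+|Z|(|Z|-1)$ calls to Compare and $I+n+|Z|$ calls to Test. Algorithm 2 has the same counts with $k$ in place of $I$ and $n$ in place of $|Z|$. Both thus use $O(k+kn+n^2)$ calls, but the padded version pays the quadratic term on every input, while the original pays it only when $Z$ is large.

## 5 Related Work

The closest work is [8], to which the algorithm, the extended set and the theorem are due. We know of no other proof of privacy for this algorithm. Its method of counting with shared comparison bits follows Vaidya and Clifton [10]. Sums of such bits are also used as ranks by Tueno et al. [9].

The idea that a comparison may be revealed when its result can be inferred from the output goes back at least to the median protocol of Aggarwal, Mishra and Pinkas [1]. Kerschbaum [4] and Rastogi et al. [7] developed it into methods of program analysis. Our proof is an instance of this idea, and we claim no new cryptographic technique. Fixing the control flow, as in Section 3.2, is likewise standard in data-oblivious computation; see [3] for nearest neighbor problems.

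Other work obtains private search from different protocols. Qi and Atallah [6] keep even the answer in shared form, using blind-and-permute and secure selection as building blocks. Chen et al. [2] combine homomorphic encryption, garbled circuits and oblivious RAM for approximate search. General two-party computation [11, 5] also gives some private protocol for $(N,E)$. These results do not establish the privacy of Algorithm 1, and our proofs do not use them.

## 6 Conclusion

The main theorem of [8] reduces to the equivalences (1)–(3). They show that the bits revealed to $A$ simply spell out its output, which proves correctness and privacy together. The other party learns exactly the schedule, and padding removes even that. We have treated the two-party semi-honest theorem only, and have not revisited the multiparty extension or the data mining applications of [8].
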